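# Long-range mutual information limits phase transitions in generative diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy production rate and the Franz–Parisi potential have been proposed as probes of phase transitions in diffusion models. We bound their singularities by the mutual information between parts of a data sample. Samples consist of $n$ bounded tokens, with no Gibbs, Markov or mixing assumption. If this information is at most $b$ at every step of a balanced recursive bisection, the slope of the denoising error per token at a fixed noise level is $O((1+b)\ln^3 n)$. For stationary sequences whose adjacent blocks of length $n$ share at most $n^{\beta+o(1)}$ nats, with $\beta<1/2$, the entropy production rate per token is locally Hölder continuous at positive times, of every order below $1-2\beta$. A jump of this rate is equivalent to a degenerate minimum of the convex Franz–Parisi potential, and it requires information of order $\sqrt{n\ln\ln n}$ along a subsequence. Ergodic binary sequences built from linear codes show that this threshold is optimal, as is the Hölder exponent for $0<\beta<1/2$.

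## I. Introduction

A diffusion model generates data by reversing a noising process, and the reverse process can cross phase transitions. A prominent example is the collapse onto a single point of an exponentially large training set [1]. Transitions have also been studied for spin glass measures [2], hierarchical data [3] and correlated random landscapes [4]. Information-theoretic criteria have been given for memorization [5] and for the accuracy of local denoisers [6].

Yu and Huang [7] proposed to study such transitions without a training set. They viewed the noisy state as quenched disorder acting on the clean sample, and computed the entropy production rate and the Franz–Parisi potential of a one-dimensional Gaussian mixture. The high-dimensional potential was left open. Behind that computation lies a general question: what must a data distribution contain for its diffusion model to have a sharp transition? We show that it must contain long-range mutual information, and we determine how much. There are three results.

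First, for any distribution of bounded tokens, we bound the slope of the denoising error by the mutual information across the cuts of a recursive bisection (Theorem 1). For general data, a transition of the error per token is known to have width at least of order $n^{-1/2}$ [8]. We replace $\sqrt n$ by the mutual information, up to logarithms. For stationary sequences this bounds three critical exponents in terms of the growth exponent $\beta$ of the information, when $\beta<1/2$ (Theorem 3). The bounds agree with what the Harris criterion [9] and hyperscaling would suggest, but we assume neither scaling nor a correlation length.

Second, we express the Franz–Parisi free energy exactly through entropies of the forward process, in any dimension (Proposition 2). The convex potential has a degenerate minimum precisely when the entropy production rate jumps. For stationary bounded data, the size of a jump obeys a law of the iterated logarithm (Theorem 4). The closest earlier result is the rounding theorem of Imry–Ma and Aizenman–Wehr [10], made quantitative in Ref. [11]. That theorem concerns Gibbs systems whose boundary energy is $O(\sqrt n)$. Here no Hamiltonian is needed, and rounding persists for all $o(\sqrt{n\ln\ln n})$ growth.

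Third, we construct stationary ergodic binary sequences that attain the exponents and the threshold (Theorem 5). Long random codes are known to produce a jump of the denoising error [12]. Our construction produces one with the smallest possible order of mutual information.

Section II treats entropy production and proves the finite-size bound. Section III turns to the transitions of the reverse process. The longer proofs are in the appendices.

## II. Entropy production of the forward diffusion process

### A. Forward dynamics and denoising error

A sample is $x=(x_1,\dots,x_n)$, with tokens $x_i\in\mathbb R^m$ and total dimension $d=nm$. **Except in Sec. III A, we assume $|x_i|\le1$.** The forward dynamics is $dX_t=-X_t\,dt+\sqrt2\,dW_t$, with $X_0=x$. Up to a scale factor, $X_t$ equals
$$y=\sqrt\lambda\,x+z,\qquad \lambda=\frac1{e^{2t}-1},$$
where $z$ is standard Gaussian. Generation runs toward larger signal-to-noise ratio $\lambda$.

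For a block $B$ of $n_B$ tokens, put
$$\hat x_B=\mathbb E[x_B|y_B],\quad \ell_B=|x_B-\hat x_B|^2,\quad \mathcal M_B=\mathbb E\ell_B,\quad I_B=I(x_B;y_B).$$
We omit the subscript for the whole sample. With primes denoting $\lambda$-derivatives, the standard Gaussian channel identities [13] are
$$I_B'=\tfrac12\mathcal M_B,\qquad \chi_B:=-\mathcal M_B'=\mathbb E\operatorname{Tr}\big[\operatorname{Cov}(x_B|y_B)^2\big].\tag{1}$$
Thus $\chi$ is the spin glass susceptibility of the denoising posterior. The first identity also holds token by token and conditionally on side information.

The entropy production rate is $\pi=\mathbb E|X_t+\nabla\ln p(X_t,t)|^2$, and it is the same for the forward and reverse processes [7]. Expanding the square and using $\mathbb E|\nabla\ln p|^2=(1+\lambda)(d-\lambda\mathcal M)$ gives
$$\pi=\frac{\lambda}{1+\lambda}\big(\mathbb E|x|^2+d\lambda\big)-\lambda(1+\lambda)\,\mathcal M(\lambda).\tag{2}$$
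So for $0<t<\infty$, the singularities of $\pi$ are those of $\mathcal M$.

### B. Susceptibility and mutual information

A *bisection* splits the tokens into two nonempty blocks, splits each of these again, and continues down to single tokens. If $B$ splits into $L$ and $R$, let
$$b_B(\lambda)=I(y_L;y_R)=I_L+I_R-I_B.\tag{3}$$
This is always finite, and it is at most $I(x_L;x_R)$. Define
$$\Theta(\lambda)=\max_i\sum_{B\ni i,\ n_B\ge2}\sqrt{1+b_B(\lambda)},$$
where $B$ runs over the blocks of the bisection.

**Theorem 1.** *For every distribution of $n\ge2$ tokens with $|x_i|\le1$, every bisection and every $\lambda>0$,*
$$\frac{\chi(\lambda)}n\le2+\frac{64\,\Theta(2\lambda)^2\ln n}{\lambda}.$$

*Proof.* Let $\mathcal D_B=\mathcal M_L+\mathcal M_R-\mathcal M_B\ge0$ be the gain from denoising the two halves together. We bound the growth of the susceptibility by this gain, and then bound the gain by the susceptibility.

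*Step 1.* Freeze the estimator $\hat x_B$ that is optimal at $\lambda$. Its risk at other signal-to-noise ratios lies above $\mathcal M_B$ and touches it at $\lambda$, so the two derivatives agree there. Differentiating the Gaussian likelihood gives
$$\mathcal M_B'=\frac{\mathbb E[\ell_BN_B]}{2\sqrt\lambda},\qquad N_B=x_B\cdot z_B.$$
Since $\mathbb E[\ell_LN_R]=\mathbb E[\ell_RN_L]=0$, it follows that
$$\chi_B-\chi_L-\chi_R=\mathcal D_B'=\frac{\mathbb E[\Gamma N_B]}{2\sqrt\lambda},\qquad\Gamma=\ell_L+\ell_R-\ell_B.\tag{4}$$

Let $v=\hat x_B-(\hat x_L,\hat x_R)$, which is a function of $y_B$. Then $\Gamma=|v|^2+2v\cdot(x_B-\hat x_B)$ and $\mathbb E|v|^2=\mathcal D_B$. Conditioning on $y_B$ gives
$$\mathbb E|\Gamma|\le\mathcal D_B+2\,\mathbb E\big[|v|\,\|\operatorname{Cov}(x_B|y_B)\|_{\rm op}^{1/2}\big]\le2\mathcal D_B+\sqrt{\chi_B}.$$
Given $x$, the variable $N_B$ is centered Gaussian with variance at most $n_B$. For $K=\sqrt{2\ln n}$ we therefore have
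$$\mathbb E\big[|N_B|;\ |N_B|>K\sqrt{n_B}\big]\le\sqrt{n_B}/n.$$
Using $|\Gamma|\le4n_B$ on this tail event, we obtain
$$\chi_B-\chi_L-\chi_R\le\frac{\sqrt{n_B}}{2\sqrt\lambda}\Big[K\big(2\mathcal D_B+\sqrt{\chi_B}\big)+4\Big].\tag{5}$$

*Step 2.* Fix $\lambda_0>0$ and write $b_B=b_B(2\lambda_0)$. By (1) and (3),
$$\int_0^{2\lambda_0}\mathcal D_B\,d\lambda=2b_B,\qquad b_B\le\lambda_0n_B.$$
For $\lambda\in[\lambda_0,2\lambda_0)$ put $\rho=2-\lambda/\lambda_0\in(0,1]$. Let
$$A=\max\Big\{1,\ \frac1{\lambda_0},\ \sup_{B,\lambda}\frac{\rho^2\chi_B(\lambda)}{n_B}\Big\},$$
which is finite because the data are bounded.

For $0<s\le\rho\lambda_0/2$, Eq. (4) gives $\mathcal D_B'\ge-4An_B/\rho^2$ on $[\lambda,\lambda+s]$. Integrating $\mathcal D_B$ over this interval yields
$$2b_B\ge s\,\mathcal D_B(\lambda)-2An_Bs^2/\rho^2.$$
The choice $s=(\rho/2)\sqrt{b_B/(An_B)}$ is allowed, since $b_B\le\lambda_0n_B$ and $A\ge1/\lambda_0$. It gives
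$$\mathcal D_B(\lambda)\le5\sqrt{Ab_Bn_B}/\rho.\tag{6}$$
If $b_B=0$, then $\mathcal D_B=0$ and (6) still holds.

*Step 3.* Insert (6) and $\chi_B\le An_B/\rho^2$ into (5):
$$\rho^2(\chi_B-\chi_L-\chi_R)\le\frac{n_BK\sqrt A\,(10\sqrt{b_B}+5)}{2\sqrt{\lambda_0}}\le8n_B\sqrt{\frac{A(1+b_B)\ln n}{\lambda_0}}.$$
Sum this over $B$ and all split blocks inside it. A single token has susceptibility at most one, so
$$\rho^2\chi_B/n_B\le1+a\sqrt A,\qquad a=8\Theta(2\lambda_0)\sqrt{\ln n/\lambda_0}.$$
Hence either $A=1/\lambda_0$ or $A\le1+a\sqrt A$. In both cases $A\le2+a^2$. Taking $\lambda=\lambda_0$ proves the theorem. ∎

For example, consider a hidden Markov chain with $q$ states, or a hierarchical model on a balanced binary tree with $q$ hidden symbols. One hidden symbol separates the two sides of each cut, so $b_B\le\ln q$. At fixed $q$ and $\lambda$, the susceptibility per token is therefore $O(\ln^3n)$, whatever the transition rules. Read in the other direction, Theorem 1 says that a steep drop of the optimal denoising loss certifies large mutual information in the data.

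### C. Thermodynamic limit

Now let $x$ be stationary on $\mathbb Z^D$. A subscript $n$ refers to a cube $\Lambda$ with $n$ sites. Put
$$M_n=\mathcal M_n/n,\qquad M(\lambda)=\mathbb E\big|x_0-\mathbb E[x_0|y]\big|^2,$$
where $y$ is the entire noisy field. Then $M_n\ge M$, and $M_n\to M$ by martingale convergence. As an infimum of continuous nonincreasing functions, $M$ is left-continuous. Also, $I_n/n$ converges to $\iota(\lambda)=\frac12\int_0^\lambda M$.

The finite-size correction is
$$e(n,\lambda)=I_n(\lambda)-n\iota(\lambda)=\frac n2\int_0^\lambda(M_n-M).\tag{7}$$
Tiling a large cube by translates of $\Lambda$ and applying (3) repeatedly shows that $e(n,\lambda)\le I(x_\Lambda;x_{\Lambda^c})$.

For sequences ($D=1$), define
$$b(n)=I(x_1,\dots,x_n\,;\,x_{n+1},\dots,x_{2n}),\qquad\beta=\limsup_{n\to\infty}\frac{\ln(1+b(n))}{\ln n}.$$
The number $\beta$ is known as the Hilberg exponent [14]. By (3), $2I_n-I_{2n}\le b(n)$. Telescoping gives
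$$e(n,\lambda)\le\sum_{j\ge0}2^{-j-1}b(2^jn).\tag{8}$$
For a finite alphabet, the right side equals $H(x_1,\dots,x_n)-nh$, where $h$ is the entropy rate.

## III. Phase transitions of the reverse generative dynamics

### A. Franz–Parisi potential in any dimension

Following Refs. [7,15], we couple a posterior sample $x'$ to an equilibrium reference configuration. By Bayes' rule, the reference may be taken to be $x$ itself. With $\langle\cdot\rangle$ denoting the posterior average over $x'$ given $y$, set
$$G(\epsilon)=\mathbb E\ln\big\langle e^{-\epsilon|x'-x|^2/2}\big\rangle.$$
Let $p_\lambda$ be the density of $x+z/\sqrt\lambda$, and let $\lambda_\epsilon=(\lambda+\epsilon)^2/\lambda$.

**Proposition 2.** *If $\mathbb E|x|^2<\infty$ and $\epsilon>-\lambda$, then*
$$G(\epsilon)=I(\lambda)-I(\lambda_\epsilon)+\kappa-\mathrm{KL}(p_{\lambda_\epsilon}\|p_{\lambda+\epsilon}),\qquad\kappa=\frac d2\Big[\ln\Big(1+\frac\epsilon\lambda\Big)-\frac\epsilon{\lambda+\epsilon}\Big].$$
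*The relative entropy in this formula lies in $[0,\kappa]$.*

*Proof.* Put $u=x+z/\sqrt\lambda$ and $u_\epsilon=x+z/\sqrt{\lambda_\epsilon}$. Completing the square gives
$$\lambda|u-x'|^2+\epsilon|x-x'|^2=(\lambda+\epsilon)|u_\epsilon-x'|^2+\frac{\epsilon|z|^2}{\lambda+\epsilon}.$$
Therefore
$$\big\langle e^{-\epsilon|x'-x|^2/2}\big\rangle=\Big(\frac\lambda{\lambda+\epsilon}\Big)^{d/2}e^{-\frac{\epsilon|z|^2}{2(\lambda+\epsilon)}}\ \frac{p_{\lambda+\epsilon}(u_\epsilon)}{p_\lambda(u)}.$$
Take the expected logarithm, and use that $p_\lambda$ has entropy $I(\lambda)+\frac d2\ln(2\pi e/\lambda)$. This gives the formula.

The number $\kappa$ is the relative entropy between the two Gaussian noises. Adding $x$ to both cannot increase it. ∎

The coupling thus amounts to denoising at a mismatched noise level, an idea familiar from Bayesian treatments of the Nishimori line and from mismatched estimation [16]. The annealed potential, a different object, is related to low-degree estimation in Ref. [17].

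Consider any sequence of data distributions with $m$ fixed and $I/n\to\iota$. Let $g=\limsup G/n$, which is convex. As in Ref. [7], we define the potential at squared distance $r$ per token by a Legendre transform:
$$V(r)=\sup_{|\epsilon|\le\lambda/2}\big\{-\epsilon r/2-g(\epsilon)\big\}\ge0.$$
This is the convex version of the potential, in which two minima of equal height appear as a flat segment. Proposition 2 gives
$$g(\epsilon)=\iota(\lambda)-\iota(\lambda_\epsilon)+O(\epsilon^2).\tag{9}$$
Now $V(r)=0$ exactly when $-r/2$ is a subgradient of $g$ at zero. The zero set of $V$ is therefore $[4\iota'(\lambda+),4\iota'(\lambda-)]$. For stationary bounded data this reads
$$\{r:V(r)=0\}=[\,2M(\lambda+),\ 2M(\lambda)\,].\tag{10}$$
By (2) and (10), the minimum of $V$ is degenerate if and only if the entropy production rate per token jumps. We call this event a *glass transition*.

For the two-Gaussian mixture of Ref. [7], $I(\lambda)$ is within $\ln2$ of its value for one Gaussian. So $\iota$ is smooth, and that model has no glass transition at any fixed time as $d\to\infty$.

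### B. Critical exponents

**Theorem 3.** *Let $x$ be a stationary sequence with $|x_i|\le1$ and Hilberg exponent $\beta<1/2$. Fix $\lambda_0>0$ and $0<\gamma<1-2\beta$. There is a constant $C$ such that, for all $\lambda\ge\lambda_0$:*

*(a) $M(\lambda)-M(\lambda+u)\le Cu^\gamma$ for $0<u\le1$;*

*(b) $M_n(\lambda)-M(\lambda)\le Cn^{-\gamma/2}$ for $n=2^k$;*

*(c) $V(r)\ge c_\lambda|r-2M(\lambda)|^{1+1/\gamma}$ for $r$ near $2M(\lambda)$, with $c_\lambda>0$.*

Part (a) is the Hölder continuity of the entropy production rate. Part (b) bounds the cost of denoising in separate windows of length $n$, uniformly through any transition. Part (c) limits how flat the Franz–Parisi well can be.

*Proof.* Put $\beta'=(1-\gamma)/2>\beta$, so that $b(n)\le Cn^{\beta'}$. For the dyadic bisection of $n=2^k$ tokens, $\Theta^2\le Cn^{\beta'}$. Theorem 1 and (8) give
$$-M_n'\le A_n:=Cn^{\beta'}\ \text{ on }[\lambda_0,\infty),\qquad\sup_\lambda e(n,\lambda)\le Cn^{\beta'}.$$
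The nonnegative function $f=M_n-M$ satisfies $f(\lambda+s)\ge f(\lambda)-A_ns$. By (7),
$$\frac{f(\lambda)^2}{2A_n}\le\int_\lambda^\infty f\le Cn^{\beta'-1},$$
which proves (b). Next,
$$M(\lambda)-M(\lambda+u)\le A_nu+f(\lambda+u).\tag{11}$$
Choosing $n$ of order $u^{-2}$ proves (a).

Finally, (a) on a neighborhood of $\lambda$ and (9) give $g(\epsilon)\le-\epsilon M(\lambda)+C|\epsilon|^{1+\gamma}$ for small $\epsilon$. Optimizing over $\epsilon$ proves (c). ∎

### C. Glass transition

Theorem 3 excludes a glass transition for $\beta<1/2$. The true threshold lies slightly beyond $\sqrt n$.

**Theorem 4.** *Let $x$ be stationary on $\mathbb Z^D$ with $|x_i|\le1$. For all $0<\lambda<\lambda'$,*
$$M(\lambda)-M(\lambda+)\le\limsup_{n\to\infty}\frac{e(n,\lambda')}{\sqrt{2\lambda\,n\ln\ln n}}.$$
*In particular, there is no glass transition if $I(x_\Lambda;x_{\Lambda^c})=o(\sqrt{n\ln\ln n})$, or if $D=1$ and $b(n)=o(\sqrt{n\ln\ln n})$.*

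The proof is in Appendix A. The idea is to raise the signal in one cube, chosen at random among $N$ scales. An increase of order $\sqrt{\ln N/n}$ cannot be detected. If the jump were too large, this increase would make the cube visibly easier to denoise, which is a contradiction. The same count of scales produces the iterated logarithm in sequential testing [18].

Hilberg's proposed law $b(n)\propto\sqrt n$ for natural language [14] thus falls just short of allowing a glass transition. So does every stationary finite-alphabet Markov random field on $\mathbb Z^2$, since its mutual information is bounded by the entropy of a boundary layer.

### D. Data that attain the bounds

Let $M_{\rm iid}$ be the denoising error of independent fair signs.

**Theorem 5.** *Fix $\lambda_c>0$, $\beta\in(0,1/2]$ and $0<M_*<M_{\rm iid}(\lambda_c)$. There is a stationary ergodic $\pm1$ sequence with $b(n)=O(n^\beta\sqrt{\ln\ln n})$ and the following properties.*

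*(i) If $\beta<1/2$, then for some $c>0$ and all small $u>0$,*
$$M(\lambda_c)-M(\lambda_c+u)\ge c\Big(\frac u{\sqrt{\ln\ln(1/u)}}\Big)^{1-2\beta}.$$
*For every $\gamma\in(1-2\beta,1)$ and $\lambda_0\le\lambda_c$, each of the bounds (a), (b), (c) of Theorem 3 fails.*

*(ii) If $\beta=1/2$, then $M(\lambda_c)\ge M_*$, while $M(\lambda)=0$ for all $\lambda>\lambda_c$. Moreover, $\sup_\lambda e(n,\lambda)\le C_0\sqrt{\lambda_c\,n\ln\ln n}$ for large $n$, where $C_0$ is an absolute constant.*

In case (ii), the reverse process collapses completely at a prescribed time, with no training set involved. For $\lambda_c\le1$ the jump can be taken larger than an absolute constant, so Theorem 4 is optimal up to an absolute factor. The construction is given in Appendices B and C.

## IV. Conclusion

For stationary sequences of bounded tokens, the growth of mutual information determines how singular a diffusion model can be. With Hilberg exponent $0<\beta<1/2$, the worst Hölder exponent of the entropy production rate is $1-2\beta$. A jump, and with it a degenerate Franz–Parisi minimum, first becomes possible at order $\sqrt{n\ln\ln n}$.

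Large mutual information permits a transition but does not force one. The limit theorems concern fixed positive times, so they do not address speciation at times growing with $n$. The optimal logarithmic factor in Theorem 1 and the optimal constant in Theorem 4 are not determined here.

## Appendix A: Proof of the iterated-logarithm bound

Let $\Delta=M(\lambda)-M(\lambda+)$, and suppose that the limit superior in Theorem 4 is smaller than $\Delta$. Then it is smaller than $a(\Delta-\eta)$ for some $a\in(0,1)$ and $\eta>0$.

For $N\le k<2N$, consider the disjoint cubes $B_k=[2^k,2^{k+1})^D$, with $n_k=2^{Dk}$ sites. Note that $\ln\ln n_k=\ln N+O(1)$. Write $\|v\|_k^2=n_k^{-1}\sum_{i\in B_k}|v_i|^2$. Let $P$ be the law of $(x,y)$ at $\lambda$, and let $\hat x=\mathbb E_P[x|y]$. Limits are taken as $N\to\infty$.

**Step 1: a slightly stronger signal lowers the error.** Put
$$\delta_k=a\sqrt{2\ln N/n_k},\qquad\lambda_k=(\sqrt\lambda+\delta_k)^2.$$
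For large $N$ we have $\lambda_k<\lambda'$. Monotonicity and (7) give
$$(\lambda_k-\lambda)\big[M_{n_k}(\lambda_k)-M(\lambda+)\big]\le2e(n_k,\lambda')/n_k.$$
Since $\lambda_k-\lambda\ge2\sqrt\lambda\,\delta_k$, it follows that
$$M_{n_k}(\lambda_k)\le M(\lambda)-\eta.\tag{A1}$$

**Step 2: the change cannot be detected.** Let $J$ be uniform on $\{N,\dots,2N-1\}$ and independent of $(x,z)$. For $\theta\in[0,1]$, let $Q_\theta$ be the law of the experiment
$$y_i=\xi_i+\frac{z_i}{\sqrt{1+\theta s_i}},\qquad\xi_i=\big(\sqrt\lambda+\delta_J\mathbf 1_{i\in B_J}\big)x_i.$$
Here $s_i=n_k^{-3/4}$ on each $B_k$, and $s_i=0$ elsewhere. We claim that the law of $(x,y)$ satisfies
$$\sup_\theta\mathrm{TV}(Q_\theta,P)\to0.\tag{A2}$$

Changing the noise variances costs relative entropy at most $\frac m4\sum_kn_k^{-1/2}\to0$. So it suffices to treat $\theta=0$.

Given $x$, we have $dQ_0/dP=N^{-1}\sum_kL_k$. Under $P$, the $L_k$ are conditionally independent lognormal variables with mean one and log-variance at most $2a^2\ln N$. Hence $\mathbb EL_k^p\le N^{a^2p(p-1)}$ for $p>1$. Choose $p\in(1,2]$ with $a^2p<1$.

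The von Bahr–Esseen inequality [19] states that $\mathbb E|\sum U_k|^p\le2\sum\mathbb E|U_k|^p$ for independent centered variables $U_k$. It gives
$$\mathbb E_P\Big|\frac{dQ_0}{dP}-1\Big|^p\le CN^{(p-1)(a^2p-1)}\to0,$$
which proves (A2).

**Step 3: knowing $J$ hardly helps.** The observation is a Gaussian channel with input $\xi$ and signal-to-noise ratios $1+\theta s_i$. Apply (1) with and without conditioning on $J$, treating $y$ outside the cubes as side information. The difference is
$$\frac d{d\theta}I(J;y)=\frac12\sum_kn_k^{1/4}\,\mathbb E\big\|\mathbb E[\xi|y,J]-\mathbb E[\xi|y]\big\|_k^2.$$
Since $0\le I(J;y)\le\ln N$, there is a $\theta\in[0,1]$ for which
$$\sum_k\mathbb E\big\|\mathbb E[\xi|y,J]-\mathbb E[\xi|y]\big\|_k^2\le2n_N^{-1/4}\ln N\to0.$$
Fix this $\theta$ and write $Q=Q_\theta$. As $|\xi_i-\sqrt\lambda x_i|\le\delta_N\to0$, we obtain
$$\mathbb E_Q\big\|\mathbb E_Q[x|y,J]-\mathbb E_Q[x|y]\big\|_J^2\to0.\tag{A3}$$

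Given $J=k$, the signal-to-noise ratio on $B_k$ is at least $\lambda_k$. By (A1), the estimator $\mathbb E_Q[x|y,J]$ has mean error at most $M(\lambda)-\eta$ per site of $B_J$. Furthermore,
$$\sup_i\big|\mathbb E_Q[x_i|y]-\hat x_i\big|\le2\,\mathrm{TV}\big(Q(\cdot|y),P(\cdot|y)\big),$$
and the right side has $Q$-mean at most $4\,\mathrm{TV}(Q,P)$. Together with (A2) and (A3), this gives
$$\mathbb E_Q\|x-\hat x\|_J^2\le M(\lambda)-\eta+o(1).\tag{A4}$$

**Step 4: contradiction.** Under $P$, put
$$f_i=|x_i-\hat x_i|^2-\mathbb E_P\big[|x_i-\hat x_i|^2\,\big|\,x\big].$$
This is a bounded stationary function of $(x,z)$, with conditional mean zero given $x$. We claim that its averages over the cubes $B_k$ tend to zero in probability, uniformly in $k\ge N$.

Let $f_i^R$ be the conditional expectation of $f_i$ given $x$ and the noise within distance $R$ of $i$. Its average over $B_k$ has second moment $O_R(1/n_k)$, which is summable in $k$. For the remainder we use Wiener's maximal inequality [20]: the supremum of the averages of a stationary field over the cubes $[0,L)^D$ has $L^2$ norm at most $C_D$ times that of the field. Since $B_k$ occupies a fraction $2^{-D}$ of such a cube, the remainder contributes at most $C\|f_0-f_0^R\|_2$. This tends to zero as $R\to\infty$, which proves the claim.

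By (A2), the claim also holds under $Q$. Under $Q$, the index $J$ is independent of $x$, and $x$ has its original law. Therefore
$$\mathbb E_Q\|x-\hat x\|_J^2=M(\lambda)+o(1),$$
which contradicts (A4). The last assertion of Theorem 4 follows from the bounds on $e$ in Sec. II C. ∎

## Appendix B: Nested codes at a critical noise level

Identify $\mathbb F_2$ with $\{\pm1\}$, and put $n_k=2^k$. For a linear code $\mathcal C_k\subset\mathbb F_2^{n_k}$ and $x$ uniform on it, let $M^{(k)}(\lambda)$ be the denoising error per bit. Let $H_k=H(x|y)$ at $\lambda_c$.

**Lemma 6.** *There are $k_0$ and linear codes $\mathcal C_k$, $k\ge k_0$, with $\mathcal C_{k_0}=\mathbb F_2^{n_{k_0}}$ and with $\mathcal C_k\subset\mathcal C_{k-1}\times\mathcal C_{k-1}$ of codimension $r_k$, such that*
$$M^{(k)}(\lambda_c)\ge M_*,\qquad H_k\le(12+o(1))\sqrt{\lambda_cn_k\ln k},\qquad r_k\ln2\le2H_{k-1}.$$

*Proof.* We use the following form of the leftover hash lemma [21]. Let $x\in\mathbb F_2^n$ and $W$ be jointly distributed. Let $T$ be an independent uniform $r\times n$ binary matrix, and let $U$ be independent and uniform on $\mathbb F_2^r$. Then for every real $\tau$,
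$$\mathbb E_T\,\mathrm{TV}\big((Tx,W),(U,W)\big)\le\mathbb P\big(-\ln P(x|W)<\tau\big)+\tfrac12\sqrt{2^re^{-\tau}}.\tag{B1}$$

Given $\mathcal C_{k-1}$, take $x$ uniform on $\mathcal C_{k-1}\times\mathcal C_{k-1}$ and observe it at $\lambda_c$. Put $S=-\ln P(x|y)$. By linearity of the code, the conditional law of $S$ given $x$ does not depend on $x$. Its mean is $H=2H_{k-1}$.

The gradient of $S$ in $z$ is $\sqrt{\lambda_c}(\hat x-x)$, which has norm at most $2\sqrt{\lambda_cn_k}$. Gaussian concentration gives
$$\mathbb P(S<H-s)\le k^{-2},\qquad s=4\sqrt{\lambda_cn_k\ln k}.$$

Let $i$ be an independent uniform position, and take $W=(y,i,x_i)$. Then $-\ln P(x|W)=S+\ln P(x_i|y)$, and the event $P(x_i|y)<e^{-s}$ has probability at most $2e^{-s}$. Apply (B1) with
$$\tau=H-2s,\qquad r=\max\{0,\lfloor(H-3s)/\ln2\rfloor\}.$$
We obtain a matrix $T$ for which
$$\mathrm{TV}\big((Tx,W),(U,W)\big)\le\varepsilon_k:=k^{-2}+3e^{-s/2}.\tag{B2}$$
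This is trivially true when $r=0$.

Let $\mathcal C_k$ be the kernel of $T$ in $\mathcal C_{k-1}\times\mathcal C_{k-1}$. Its codimension satisfies $r_k\le r\le H/\ln2$. All cosets of $\mathcal C_k$ are equivalent under sign changes. So denoising $\mathcal C_k$ is the same problem as denoising $x$ with $Tx$ revealed.

By (B2), replacing $Tx$ by $U$ changes the mean squared error of any $[-1,1]$-valued estimator of $x_i$ by at most $4\varepsilon_k$. Thus
$$M^{(k)}(\lambda_c)\ge M^{(k-1)}(\lambda_c)-4\varepsilon_k.$$
The $\varepsilon_k$ are summable and $M^{(k_0)}=M_{\rm iid}$. A large $k_0$ therefore gives the first bound.

By (B2), we can also couple $Tx$ with a uniform $U$, independent of $y$, so that they differ with probability at most $\varepsilon_k$. Fano's inequality gives $H(Tx|y)\ge(1-\varepsilon_k)r\ln2-\ln2$. Hence
$$H_k=H-H(Tx|y)\le3s+2\ln2+2\varepsilon_kH_{k-1}.$$
Since $\varepsilon_k\to0$, this recursion gives the second bound. ∎

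Two further properties will be used. Revealing $Tx$ cannot increase the error, so $M^{(k)}\le M^{(k-1)}$ at every $\lambda$. Also, (1) gives $\frac{n_k}2\int_{\lambda_c}^\infty M^{(k)}=H_k$, so
$$M^{(k)}(\lambda_c+u)\le\frac{2H_k}{n_ku}.\tag{B3}$$

## Appendix C: Stationary data with prescribed information growth

We now prove Theorem 5.

**Construction.** Choose nested partitions of $\mathbb Z$ into intervals of length $2^k$, $k\ge0$, with the offset at level $k$ uniform modulo $2^k$. Under shifts this random grid is the dyadic odometer, which is uniquely ergodic.

Call a block of level $k>k_0$ *marked* if it is the leftmost block of its level inside its ancestor of level $k+\lfloor(\frac12-\beta)k\rfloor$. Call a block *active* if it has level $k_0$ or is contained in a marked block, possibly itself. Let $w_k$ be the probability that the level-$k$ block containing the origin is active. Then $w_k$ is nonincreasing, and
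$$n_k^{\beta-1/2}\le w_k\le C_\beta\,n_k^{\beta-1/2}.$$
For $\beta=1/2$, every $w_k$ equals one.

Given the grid, let $x$ have the Haar distribution on the group of sequences whose restriction to each active block of level $k\ge k_0$ lies in $\mathcal C_k$. Define $x^{[K]}$ in the same way, using only levels $k\le K$. These processes are stationary, and $x^{[K]}\to x$ in finite-dimensional distributions. Given the grid, $x^{[K]}$ is a concatenation of independent uniform codewords.

**Mutual information.** Consider a window of length $n$, and let $j=\lceil\log_2n\rceil$. The active blocks of level at most $j$ that meet the window are determined by two pieces of data:

- the offset of the grid modulo $2^{2j}$;
- the activity of the at most two level-$j$ blocks meeting the window.

This pattern has entropy $O(\ln n)$.

On average, $w_k(n-n_k+1)_+/n_k$ active blocks of level $k$ lie inside the window. Each imposes $r_k$ further independent parity checks. Therefore
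$$H(x_1,\dots,x_n)\le nh+E(n),\tag{C1}$$
where
$$h=\ln2\,\Big(1-\sum_{k>k_0}\frac{w_kr_k}{n_k}\Big),\qquad E(n)=C\ln(2n)+\ln2\sum_{k>k_0}w_kr_k\min\Big(1,\frac n{n_k}\Big).$$
Lemma 6 gives $E(n)=O(n^\beta\sqrt{\ln\ln n})$. For $\beta=1/2$ and large $n$, it gives $E(n)\le C_0\sqrt{\lambda_cn\ln\ln n}$ with $C_0$ absolute.

The bound (C1) also holds for $x^{[K]}$, with the sum in $h$ stopped at $K$. Because the pattern costs only $O(\ln n)$, this truncated value of $h$ is the entropy rate of $x^{[K]}$. Block entropy is at least $n$ times the entropy rate, so letting $K\to\infty$ gives $H(x_1,\dots,x_n)\ge nh$. Hence $h$ is the entropy rate of $x$. By (C1) and (8),
$$b(n)\le2E(n),\qquad e(n,\lambda)\le E(n).\tag{C2}$$
The same bounds hold for every $x^{[K]}$.

**Denoising error.** Revealing the pattern changes $I_n$ by only $O(\ln n)$. So the information rate of $x^{[K]}$ is $\frac12\int_0^\lambda M^{[K]}$, where
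$$M^{[K]}=\sum_{k_0\le k<K}(w_k-w_{k+1})M^{(k)}+w_KM^{(K)}.$$
Since (C2) is uniform in $K$, the limits $n\to\infty$ and $K\to\infty$ of $I_n/n$ commute. Thus $M=\lim_KM^{[K]}$ almost everywhere. The limit is a decreasing limit of continuous nonincreasing functions. Both sides are therefore left-continuous, and they agree everywhere.

For $\beta=1/2$, we have $M=\lim_KM^{(K)}$. Lemma 6 and (B3) give $M(\lambda_c)\ge M_*$ and $M=0$ above $\lambda_c$.

For $\beta<1/2$, take the least $k$ with $2H_k/(n_ku)\le M_*/2$. Then $n_k\le Cu^{-2}\ln\ln(1/u)$ for small $u$. Every $M^{(l)}$ with $l\ge k$ drops by at least $M_*/2$ between $\lambda_c$ and $\lambda_c+u$. Hence
$$M(\lambda_c)-M(\lambda_c+u)\ge w_kM_*/2,$$
which gives the lower bound in (i).

**Optimality of the exponents.** Let $1-2\beta<\gamma<1$. The lower bound just proved contradicts (a).

Suppose that (b) held. Optimizing (11) over $n$ would give the Hölder exponent $\gamma/(\gamma+2\beta')$ for every $\beta'>\beta$. This exceeds $1-2\beta$ when $\beta'$ is close to $\beta$, which is again a contradiction.

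Suppose that (c) held at $\lambda_c$. Legendre duality and (9) would give
$$\int_0^u\big[M(\lambda_c)-M(\lambda_c+s)\big]\,ds=O(u^{1+\gamma}),$$
which also contradicts the lower bound.

**Ergodicity.** For $\beta<1/2$, each site almost surely lies in only finitely many marked blocks. The process is then a factor of the product of the odometer and an i.i.d. sequence, so it is ergodic.

For $\beta=1/2$, decompose the joint law of the grid and $x$ into ergodic components. In almost every component the grid is uniform and the parity checks hold, so (C1) holds. The entropy rates of the components are thus at most $h$, and they average to $h$. Almost all of them therefore equal $h$, and those components satisfy (C2).

The law of $x$ within the component can be recovered from the infinite sequence $y$, by the ergodic theorem and Gaussian deconvolution. Hence $M$ is the average of the denoising errors of the components. Almost every component has zero error above $\lambda_c$, and a set of components of positive measure has error at least $M_*$ at $\lambda_c$. Choosing a component with all these properties completes the proof. ∎
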